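\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lx}{\underline{x}}
\newcommand{\ux}{\overline{x}}

\begin{document}

\title{Skipped Regimes in Stochastic Switching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which market regimes can persist in the switching game of Li and Ludkovski, where two firms push a regime up and down a ladder $\{0,\dots,n\}$ in response to a one-dimensional diffusion. We consider non-preemptive threshold equilibria and regime-independent switching costs. If both profit ladders are strictly concave, every such equilibrium settles on a set of regimes, and both firms jump over all the others. Suppose also that single-crossing and growth conditions hold, that costs are small, and that thresholds lie in a fixed large compact interval. Then every set containing $0$ and $n$ arises from exactly one equilibrium, so there are exactly $2^{n-1}$ equilibria. Each skipped regime adds one unstable direction to best-response iteration. If both ladders are instead strictly convex and $n\ge2$, the count is zero. In the Ornstein--Uhlenbeck example of Li and Ludkovski the compactness restriction is unnecessary. Their three-regime game, conjectured to have a unique equilibrium, has at least two at the published parameter values.
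\end{abstract}

\section{Introduction}

Firms that compete through repeated lumpy investments can hold many degrees of market dominance. Li and Ludkovski \cite{LL} model this as a nonzero-sum switching game. A diffusion $X$ describes short-run conditions, one firm pays to raise a discrete regime $M$, and the other pays to lower it. They give a verification theorem for equilibria in threshold strategies, prove existence for the symmetric game with two regimes, and study longer ladders numerically.

Their computations contain three unexplained observations. First, thresholds do not move when regimes are added at the ends of the ladder. Second, with five regimes there is a ``Later'' equilibrium that uses all of them and a ``Sooner'' equilibrium that uses only three. Third, with three regimes only one equilibrium appears, which they conjecture is because there is a single interior regime. The Sooner equilibrium is surprising, since returns to dominance are diminishing. Each firm buys its second, less valuable, step at the same moment as its first.

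In this paper we ask \emph{which sets of regimes can be skipped in equilibrium, and in how many ways}. Throughout, switching costs do not depend on the regime, and the equilibria we count have finite thresholds and no preemption. We obtain the following answer.
\begin{itemize}
\item If returns are strictly diminishing for both firms, or strictly increasing for both, then at any cost level the two firms skip the same regimes. The thresholds between successive surviving regimes solve a two-regime system that ignores the rest of the ladder (Theorem~\ref{thm:skeleton}).
\item Assume single crossing and small costs, and consider thresholds in a fixed large compact interval. Under diminishing returns, each set of interior regimes is skipped in exactly one equilibrium. Under increasing returns there is no equilibrium with three or more regimes (Theorem~\ref{thm:count}).
\item At each of these small-cost equilibria, the number of unstable directions of best-response iteration equals the number of skipped regimes. Exactly one equilibrium is stable (Theorem~\ref{thm:stable}).
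\end{itemize}
Skipping is sustained by behavior off the equilibrium path. A firm that stopped halfway would face an earlier counterattack than one that completed the jump. The main work is to show that this off-path behavior can be arranged in one and only one way. We also prove that uniqueness fails in the three-regime example of \cite{LL} with its original parameters (Proposition~\ref{pro:caseI}).

The closest uniqueness results concern games with a single stopping decision. De Angelis, Ferrari and Moriarty \cite{DFM} give conditions for existence and uniqueness of threshold equilibria in nonzero-sum stopping games, and Gieczewski \cite{Gie} proves uniqueness in a war of attrition with an evolving state. With repeated actions, multiple equilibria have been exhibited in capacity expansion \cite{ALL} and in an impulse--switching game \cite{ACLL}. Blevins and Jeong \cite{BJ} study how multiplicity depends on switching costs, among other factors, in continuous-time discrete games. We know of no earlier enumeration of the threshold equilibria of a multi-regime switching game. Our verification argument follows the pattern of \cite{ABCCV,LL}. The idea of splitting a concave single-agent problem into two-regime problems is due to Guo and Tomecek \cite{GT}, and the equilibrium that skips nothing is its game counterpart. Small-cost expansions of single-agent thresholds go back at least to Dixit \cite{Dix}.

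\section{Problem Formulation}\label{sec:PF}

The market factor solves $dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t$ on an interval $\D=(\lx,\ux)$ whose endpoints it does not reach in finite time. The discount rate is $r>0$, and
\[
\A f:=\tfrac12\sigma^2f''+\mu f'-rf .
\]
The regime $M_t$ takes values in $\{0,\dots,n\}$. Player 1 (P1) may raise it by one at cost $k^1(X_t)$, and Player 2 (P2) may lower it by one at cost $k^2(X_t)$. We write $k^\iota=\eps K^\iota$ for $\iota=1,2$, where $\eps>0$ is the cost level. In regime $m$, player $\iota$ earns profit at rate $\pi^\iota_m(X_t)$. The following assumption is always in force.

\begin{asp}\label{asp:standing}
\begin{enumerate}[label=(\roman*)]
\item The functions $\mu,\sigma,\pi^\iota_m,K^\iota$ are smooth, and $\sigma,K^1,K^2>0$.
\item For each $x$, $\pi^1_m(x)$ is strictly increasing in $m$ and $\pi^2_m(x)$ is strictly decreasing in $m$.
\item For each $x$, $\bar D(x):=\E_x\int_0^\infty e^{-rt}\max_{\iota,m}|\pi^\iota_m(X_t)|\,dt$ is finite, $K^1$ is bounded on $[x,\ux)$, and $K^2$ is bounded on $(\lx,x]$.
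\end{enumerate}
\end{asp}

Returns are \emph{diminishing} if $\pi^1_m(x)$ and $\pi^2_m(x)$ are both strictly concave in $m$ for every $x$. They are \emph{increasing} if both are strictly convex. For $i<j$ the average gains per step are
\[
p_{ij}:=\frac{\pi^1_j-\pi^1_i}{j-i}>0,\qquad q_{ij}:=\frac{\pi^2_i-\pi^2_j}{j-i}>0 .
\]

\begin{example}[Mean-reverting market]\label{eg:OU}
As in \cite[Section 5]{LL}, let $dX_t=-\kappa X_t\,dt+\sigma\,dW_t$ on $\mathbb R$, let the $\pi^\iota_m$ be constants, and take $K^1(x)=1+e^{-\gamma x}$ and $K^2(x)=1+e^{\gamma x}$, with $\kappa,\sigma,\gamma>0$.
\end{example}

\subsection{Strategies and Game Payoffs}

We use the closed-loop strategies of \cite[Section 2]{LL}. After each switch, both players choose stopping times that may depend on the whole history. The earlier one is executed, with priority to P1 in a tie. Several switches may occur at one instant, and each is paid for. A profile is admissible if it produces finitely many switches in bounded time. Player $\iota$, switching at times $\tau^\iota_1,\tau^\iota_2,\dots$, receives
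\[
\E_{x,m}\Big[\int_0^\infty e^{-rt}\pi^\iota_{M_t}(X_t)\,dt-\sum_\nu e^{-r\tau^\iota_\nu}k^\iota(X_{\tau^\iota_\nu})\Big].
\]
A \emph{best response} maximizes this payoff over all admissible replies, from every initial state $(x,m)$.

\subsection{Threshold Equilibria}

\begin{defn}\label{def:threshold}
A \emph{threshold profile} consists of points $a_1,\dots,a_n$ and $b_0,\dots,b_{n-1}$ of $\D$ such that, with $a_0:=\lx$ and $b_n:=\ux$,
\begin{equation}\label{eq:adm}
\max(a_m,a_{m+1})<b_m,\qquad 0\le m<n.
\end{equation}
In regime $m$, P1 switches when $X\ge b_m$, P2 switches when $X\le a_m$, and both wait on $I_m:=(a_m,b_m)$. A \emph{threshold Markov Nash equilibrium} (threshold MNE) is a threshold profile in which each strategy is a best response to the other.
\end{defn}

The inequality $a_{m+1}<b_m$ excludes instantaneous loops, and $a_m<b_m$ excludes preemption. Both are also imposed in \cite{LL}, where $b_m$ and $a_m$ are written $s^1_m$ and $s^2_m$.

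\begin{remark}\label{rem:mirror}
Replacing $(x,m)$ by $(-x,n-m)$ and exchanging the players preserves all our assumptions. None of our arguments depends on who has priority in a tie. Every statement about P1 therefore has a \emph{mirror} statement about P2.
\end{remark}

\section{Structure of an Equilibrium}\label{sec:structure}

In this section the cost level $\eps$ is arbitrary. We first find the structure that an equilibrium must have, and then give sufficient conditions.

\subsection{Building Block}

For a smooth $g$ and $c\in\D$, let $T_cg$ be the solution of
\[
\A f=g,\qquad f(c)=f'(c)=0 .
\]
Let $\phi_z$ solve $\A\phi_z=0$ with $\phi_z(z)=0$ and $\phi_z'(z)=2/\sigma^2(z)$. By the maximum principle $\phi_z$ has no other zero, and variation of constants gives
\begin{equation}\label{eq:kernel}
T_cg(x)=\int_{x\wedge c}^{x\vee c}\Gamma(x,z)g(z)\,dz,\qquad \Gamma(x,z):=|\phi_z(x)|>0\quad(x\ne z).
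\end{equation}
We apply $T_c$ to the net gains from moving between regimes $i<j$,
\[
g^1_{ij}:=(j-i)(p_{ij}+\A k^1),\qquad g^2_{ij}:=(j-i)(q_{ij}+\A k^2).
\]
These satisfy $g^\iota_{hi}+g^\iota_{ij}=g^\iota_{hj}$. Any term containing $g^\iota_{ii}$ is read as zero.

\subsection{The Skeleton}

When $X$ reaches $b_m$ in regime $m$, P1 keeps switching until the market is in regime $u(m)$. When it reaches $a_m$, P2 takes the market to $d(m)$. Here
\[
u(m):=\min\{l>m:b_l>b_m\},\qquad d(m):=\max\{l<m:a_l<a_m\}.
\]
We call such a run of simultaneous switches a \emph{jump}. By \eqref{eq:adm}, a jump always ends inside the waiting interval of the new regime.

\begin{defn}
The \emph{skeleton} of a threshold profile is $S:=\{0,u(0),u(u(0)),\dots,n\}$. Regimes outside $S$ are \emph{skipped}. A \emph{link} is a pair $(i,j)$ of successive elements of $S$.
\end{defn}

The skeleton is defined through P1 alone. The next theorem shows that in equilibrium P2 uses the same one.

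\begin{thm}\label{thm:skeleton}
Let returns be diminishing or increasing. In any threshold MNE, every link $(i,j)$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $u(i)=j$ and $d(j)=i$.
\item The thresholds $a_j<b_i$ solve
\begin{subequations}\label{eq:link}
\begin{align}
T_{b_i}g^1_{ij}(a_j)&=(j-i)\,k^1(a_j),\label{eq:link1}\\
T_{a_j}g^2_{ij}(b_i)&=(j-i)\,k^2(b_i).\label{eq:link2}
\end{align}
\end{subequations}
\item If $i<m<j$, then $I_m\subseteq(a_j,b_i)$ and $i\le d(m)<u(m)\le j$. Moreover, $I_m\subsetneq I_l$ whenever $l\in\{d(m),u(m)\}$ is skipped.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{ap:skeleton}. By (iii), the market enters $S$ in finite time and after at most $n$ jumps. By (i), it then stays in $S$. System \eqref{eq:link} involves the profits of regimes $i$ and $j$ only, which accounts for the myopia of the thresholds observed in \cite{LL}.

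\subsection{Verification Theorem}

Call a skipped regime $m$ of the link $(i,j)$ \emph{direct} if $d(m)=i$ and $u(m)=j$. For a direct regime, value matching and smooth fit read
\begin{subequations}\label{eq:inner}
\begin{align}
T_{b_i}g^1_{ij}(a_m)-T_{b_m}g^1_{mj}(a_m)&=(m-i)\,k^1(a_m),\label{eq:inner1}\\
T_{a_j}g^2_{ij}(b_m)-T_{a_m}g^2_{im}(b_m)&=(j-m)\,k^2(b_m).\label{eq:inner2}
\end{align}
\end{subequations}
Let $\{0,n\}\subseteq S\subseteq\{0,\dots,n\}$. A threshold profile is \emph{$S$-ordered} if, for all successive $i<j$ in $S$,
\begin{equation}\label{eq:order}
a_i<a_j<a_{j-1}<\dots<a_{i+1},\qquad b_{j-1}<\dots<b_{i+1}<b_i<b_j .
\end{equation}
For $j=i+1$ this means only $a_i<a_j$ and $b_i<b_j$. An $S$-ordered profile has skeleton $S$, and all its skipped regimes are direct.

\begin{thm}[Verification Theorem]\label{thm:verify}
Consider an $S$-ordered threshold profile. Suppose that \eqref{eq:link1} holds for every link, that \eqref{eq:inner1} holds for every skipped regime, and that every $g^1_{m,m+1}$ is positive on $[\min_{l\ge1}a_l,\ux)$. Then P1's strategy is a best response. It is the only best response that forms a threshold profile with P2's strategy. If the mirror conditions also hold, the profile is a threshold MNE.
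\end{thm}

See Appendix~\ref{ap:verify}. No inequality between value functions has to be checked separately.

\section{Enumerating MNEs under Small Costs}\label{sec:count}

Define the cost-weighted joint profit
\[
\Theta_m:=\frac{\pi^1_m}{K^1}+\frac{\pi^2_m}{K^2},\qquad\text{so that}\qquad
\frac{\Theta_j-\Theta_i}{j-i}=\frac{p_{ij}}{K^1}-\frac{q_{ij}}{K^2}.
\]

\begin{asp}\label{asp:small}
For each $m<n$:
\begin{enumerate}[label=(\roman*)]
\item (Single crossing) $\Theta_{m+1}-\Theta_m$ has a strictly positive derivative on $\D$ and has a zero.
\item (Growth) For each $x$, $\A K^1/p_{m,m+1}$ is bounded below on $[x,\ux)$, and $\A K^2/q_{m,m+1}$ is bounded below on $(\lx,x]$.
\end{enumerate}
\end{asp}

Part (i) says that high values of $X$ favor P1. It implies that $\Theta_j-\Theta_i$ has a unique zero $x_{ij}$ for all $i<j$. At $x_{ij}$ the two firms would need the same time to earn back the cost of moving between $i$ and $j$.

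\subsection{The Number of Equilibria}

\begin{thm}\label{thm:count}
Let Assumption~\ref{asp:small} hold, and let $J\subset\D$ be a compact interval with all the $x_{ij}$ in its interior. For all sufficiently small $\eps$, the following hold among threshold MNEs whose thresholds lie in $J$.
\begin{enumerate}[label=(\roman*)]
\item Under diminishing returns, every $S$ with $\{0,n\}\subseteq S\subseteq\{0,\dots,n\}$ is the skeleton of exactly one MNE. There are thus exactly $2^{n-1}$ of them. The MNE with skeleton $S$ is $S$-ordered, and on each link
\begin{equation}\label{eq:asym}
a_j=x_{ij}+O(\sqrt\eps),\qquad
b_i-a_j=\sigma(x_{ij})\sqrt{\frac{\eps K^1(x_{ij})}{p_{ij}(x_{ij})}}+O(\eps).
\end{equation}
\item Under increasing returns with $n\ge2$, there is none.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{ap:count}. The equilibria in (i) remain distinct as costs vanish. Indeed, in the MNE with skeleton $S$,
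\[
M_t=\arg\max_{m\in S}\Theta_m(X_t)
\]
unless $X_t$ is within $O(\sqrt\eps)$ of some $x_{ij}$. In the limit, competition maximizes cost-weighted joint profit over an arbitrary menu of regimes that contains the two extremes.

\begin{remark}
System \eqref{eq:link} has the form of the smooth-fit system for a one-shot war of attrition. The two-threshold results of \cite{DFM} assume that the regions where the two players have a local incentive to stop are disjoint. For small $\eps$ both $g^1_{ij}$ and $g^2_{ij}$ are positive throughout $J$, so that assumption fails here.
\end{remark}

\subsection{Selection by Best-response Iteration}

One method proposed in \cite{LL} for finding equilibria is to alternate best responses. Let $\Psi$ be one round of this procedure. It sends the vector $(a_1,\dots,a_n)$ to P2's threshold best response to P1's threshold best response to that vector.

\begin{thm}\label{thm:stable}
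In the setting of Theorem~\ref{thm:count}(i), for all sufficiently small $\eps$, the map $\Psi$ is well defined and smooth near the MNE with skeleton $S$. Its Jacobian there has
\begin{itemize}
\item one eigenvalue $1-c_{ij}\sqrt\eps+O(\eps)$, with $c_{ij}>0$, for each link $(i,j)$;
\item one eigenvalue greater than $1$ for each skipped regime.
\end{itemize}
These are all its eigenvalues. Hence the MNE with $S=\{0,\dots,n\}$ is locally attracting, and the other $2^{n-1}-1$ are unstable.
\end{thm}

See Appendix~\ref{ap:stable}.

\section{Case Study: Mean-reverting Market}\label{sec:OU}

Example~\ref{eg:OU} satisfies Assumption~\ref{asp:small}, and \eqref{eq:asym} holds with
\begin{equation}\label{eq:OUasym}
x_{ij}=\frac1\gamma\log\frac{q_{ij}}{p_{ij}},\qquad
b_i-a_j=\sigma\sqrt{\eps\Big(\frac1{p_{ij}}+\frac1{q_{ij}}\Big)}+O(\eps).
\end{equation}
Both propositions of this section are proved in Appendix~\ref{ap:OU}.

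\begin{pro}\label{pro:global}
In Example~\ref{eg:OU}, Theorem~\ref{thm:count} holds without the restriction that thresholds lie in $J$.
\end{pro}

\subsection{Equilibrium Thresholds}

Cases I, II and III of \cite{LL} have diminishing returns and three, five and seven regimes. For small costs they therefore have exactly $2$, $8$ and $32$ threshold MNEs. The computations in \cite{LL} use
\begin{equation}\label{eq:par}
\kappa=0.15,\quad\sigma=1.5,\quad r=0.1,\quad\gamma=0.5,\quad\eps=0.5 .
\end{equation}
With their labels $-2,\dots,2$ for the regimes of Case II, the Later equilibrium has the full skeleton, and the Sooner equilibrium is $\{-2,0,2\}$-ordered. Table~\ref{tb:compare} shows that the leading terms in \eqref{eq:OUasym} are within about $10\%$ of the reported values.

\begin{table}[ht]
\centering
\begin{tabular}{ll|cc|cc}
 & & \multicolumn{2}{c|}{Center of $(a_j,b_i)$} & \multicolumn{2}{c}{Width $b_i-a_j$}\\
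Equilibrium & Link & \cite{LL} & \eqref{eq:OUasym} & \cite{LL} & \eqref{eq:OUasym}\\ \hline\hline
Later & $(0,1)$ & 0.191 & 0.174 & 1.515 & 1.400\\
Later & $(1,2)$ & 1.078 & 0.971 & 1.652 & 1.507\\
Sooner & $(0,2)$ & 0.605 & 0.549 & 1.569 & 1.444
\end{tabular}
\caption{Thresholds reported for Case II and their small-cost approximations.}\label{tb:compare}
\end{table}

\subsection{Multiple Equilibria with Three Regimes}

Theorem~\ref{thm:count} does not say how small $\eps$ must be. The uniqueness conjecture for Case I can nevertheless be settled at the original cost level.

\begin{pro}\label{pro:caseI}
In Example~\ref{eg:OU} take the parameters \eqref{eq:par}, $n=2$, $\pi^1=(2.8,4.0,5.1)$ and $\pi^2=(5.1,4.0,2.8)$. There is a threshold MNE with skeleton $\{0,2\}$ and another with skeleton $\{0,1,2\}$.
\end{pro}

\section{Conclusion}

Under diminishing returns, single crossing and small costs, equilibrium places no restriction on which interior regimes the market uses. Once that set is chosen, it determines all thresholds, including those off the equilibrium path. Stability under best responses then selects the equilibrium that uses every regime.

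Our counts concern the class in Definition~\ref{def:threshold}. In particular, Theorem~\ref{thm:count}(ii) does not exclude preemptive, randomized or history-dependent equilibria. We have not determined the count at large costs. Nor have we treated a concave ladder facing a convex one, where the proof of Theorem~\ref{thm:skeleton} breaks down.

\appendix

\section{Proof of Theorem~\ref{thm:skeleton}}\label{ap:skeleton}

In Appendices~\ref{ap:skeleton} and~\ref{ap:verify} we work with P1 and drop her superscript. Let $V_m(x)$ be her payoff under a given threshold profile.

Between two jumps at positive times, $X$ must travel from one threshold value to another. So the expected discounted number of switches is finite. The strong Markov property then gives
\begin{equation}\label{eq:payoff}
\A V_m=-\pi_m\ \text{on }I_m,\qquad V_m=V_{m+1}-k\ \text{on }[b_m,\ux),\qquad V_m=V_{m-1}\ \text{on }(\lx,a_m].
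\end{equation}
Each $V_m$ is continuous and piecewise smooth, with kinks only at thresholds. On $I_0$ and $I_n$, the payoffs $V_0$ and $V_n$ differ from the value of never switching by a constant times an expected discount factor. Hence $|V_m|\le C+\bar D$ by Assumption~\ref{asp:standing}(iii).

For a continuous piecewise smooth $f$, ``$\A f\le g$ on an open interval'' means that the inequality holds away from the break points and that $f'(x+)\le f'(x-)$ at each of them. We write $\A f<g$ if the first inequality is strict. The reverse inequalities are defined through $-f$. We use two standard facts.
\begin{itemize}
\item[(M)] If $\A f\le0$ on $(x_1,x_2)$ and $f\ge0$ at both endpoints, then $f\ge0$ on $[x_1,x_2]$.
\item[(H)] If $\A f<0$ on $(x_1,x_2)$ and $f(x_2)=f'(x_2-)=0$, then $f(x_1)<0$.
\end{itemize}
The first is the maximum principle. The second follows from \eqref{eq:kernel}, with kinks entering as negative point masses.

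\begin{lem}\label{lem:nec}
In a threshold MNE:
\begin{enumerate}[label=(\alph*)]
\item $\A V_m\le-\pi_m$ on $(a_m,\ux)$, and $V_m$ is $C^1$ there.
\item $\A V_m\ge-\pi_m$ on $(\lx,b_m)$, and $V_0\le V_1\le\dots\le V_n$.
\item If $x>b_m$ is not a threshold and the jump from $(x,m)$ ends in regime $l$, then $p_{ml}(x)+\A k(x)\ge0$.
\item If $l=u(m)$, then $V_m-V_l+(l-m)k=T_{b_m}g_{ml}$ on $[a_m\vee a_l,b_m]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) P1 may wait until $X$ leaves a compact subinterval of $(a_m,\ux)$ and then resume her strategy. On each such subinterval, $V_m$ therefore dominates the solution of $\A f=-\pi_m$ with the same boundary values. This excludes convex kinks, and also smooth points where $\A V_m>-\pi_m$.

She may also switch at once, so $V_m\ge V_{m+1}-k$ near $b_m$, with equality to the right of $b_m$. The function $V_n$ is smooth on $(a_n,\ux)$. If $V_{m+1}$ is $C^1$ on $(a_{m+1},\ux)$, which contains $b_m$, then $V_m$ cannot have a concave kink at $b_m$. Downward induction gives the $C^1$ property.

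(b) The differential inequality holds for $m=0$. Assume it for $m$, and put $U=V_{m+1}-V_m$. Then $U=0$ on $(\lx,a_{m+1}]$ and $U=k>0$ on $[b_m,\ux)$. In between, $\A U\le\pi_m-\pi_{m+1}<0$ by (a). So $U\ge0$ by (M), and any kink of $U$ at $a_{m+1}$ is convex. To the left of $a_{m+1}$ we have $\A V_{m+1}=\A V_m\ge-\pi_m>-\pi_{m+1}$. The inequality follows for $m+1$.

(c) Near $x$ we have $V_m=V_l-(l-m)k$ and $\A V_l=-\pi_l$. Apply (a).

(d) The left side solves $\A f=g_{ml}$ on the stated interval. It vanishes on $[b_m,\ux)$ and is $C^1$ at $b_m$ by (a).
\end{proof}

\begin{lem}\label{lem:cross}
In a threshold MNE, let $h<i<j$.
\begin{enumerate}[label=(\alph*)]
\item Under diminishing returns, if $u(h)\ge j$ and $d(j)=i$, then $b_j\le\max_{i\le m<j}b_m$.
\item Under increasing returns, if $u(h)=i$, then $\min_{h<m\le i}a_m<\max(a_h,a_j)$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $b^*=\max_{i\le m<j}b_m$, $a^*=\min_{h<m\le i}a_m$ and
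\[
H=\frac{V_i-V_h}{i-h}-\frac{V_j-V_i}{j-i}.
\]

(a) Suppose $b^*<b_j$. We have $a_i<a_j<b^*\le b_h$. On $(a_j,b_j\wedge b_h)$, Lemma~\ref{lem:nec}(a,b) gives $\A H\le p_{ij}-p_{hi}<0$. On $(b^*,b_h)$ we have $V_j-V_i=(j-i)k$. There, with $l$ the end of the jump from $(x,i)$, Lemma~\ref{lem:nec}(a,b,c) gives
\[
\A H\le-p_{hi}-\A k\le p_{il}-p_{hi}<0 .
\]
These two open intervals cover $(a_j,b_h)$. Also, $H$ vanishes on $[b_h,\ux)$ and is $C^1$ at $b_h$. So $H(a_j)<0$ by (H). But $V_j(a_j)=V_i(a_j)$ and $V_i\ge V_h$ give $H(a_j)\ge0$.

(b) Suppose $a^*\ge\max(a_h,a_j)$. We have $a^*<b_h<b_i\le b^*$ and $a_i<b_h$. On $(a^*,b_i)$, Lemma~\ref{lem:nec}(a,b) gives $\A H\ge p_{ij}-p_{hi}>0$. On $(b_h,\ux)$ the function $H$ is $C^1$. If $x\in(b_h,b^*)$ is not a threshold, the jump from $(x,h)$ ends in some $l$ with $i\le l<j$. Near $x$ we then have $(j-i)H=V_l-V_j+(j-l)k$, so
\[
(j-i)\A H\ge(j-l)(p_{lj}+\A k)\ge(j-l)(p_{lj}-p_{hl})>0 .
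\]
Thus $\A H>0$ on $(a^*,b^*)$, and $H$ vanishes on $[b^*,\ux)$. So $H(a^*)>0$ by (H). But $V_i(a^*)=V_h(a^*)$ and $V_j\ge V_i$ give $H(a^*)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skeleton}]
We first show that
\begin{equation}\label{eq:nocross}
d(u(m))\le m\quad(m<n),\qquad u(d(m))\ge m\quad(m>0).
\end{equation}
Under diminishing returns, suppose $u(h)=j$ and $d(j)=i>h$. Then $b_j>b_h\ge\max_{i\le m<j}b_m$, contradicting Lemma~\ref{lem:cross}(a). This proves the first inequality, and the second is its mirror. Under increasing returns, suppose $d(j)=h$ and $u(h)=i<j$. Then $a_h<a_j\le\min_{h<m\le i}a_m$, contradicting Lemma~\ref{lem:cross}(b). This proves the second inequality, and the first is its mirror.

(i) By definition $u(i)=j$, so $h:=d(j)\le i$. Since $i\in S$, the threshold $b_i$ exceeds all earlier ones. If $h<i$, this gives $u(h)\le i<j$, contradicting \eqref{eq:nocross}.

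(ii) Evaluate Lemma~\ref{lem:nec}(d) with $m=i$ at $a_j$, where $V_j=V_i$. This is \eqref{eq:link1}, and \eqref{eq:link2} is its mirror.

(iii) By (i), $a_i<a_j\le a_m$ and $b_m\le b_i<b_j$, which gives the first sentence.

Next, no pair with $i<m<l<j$ satisfies both $u(m)=l$ and $d(l)=m$. Under diminishing returns, Lemma~\ref{lem:cross}(a) for the triple $(i,m,l)$ would give $b_l\le b_m$. Under increasing returns, Lemma~\ref{lem:cross}(b) for $(m,l,j)$ would give $a_l<\max(a_m,a_j)$. Both conclusions are false.

So if $l=u(m)<j$, then \eqref{eq:nocross} gives $d(l)<m$. Hence $a_l\le a_m$, while $b_l>b_m$, and $I_m\subsetneq I_l$. The case $l=d(m)>i$ is the mirror.
\end{proof}

\section{Proof of Theorem~\ref{thm:verify}}\label{ap:verify}

\emph{Smooth fit.} Fix a link $(i,j)$ and put $\Phi_m=V_m-V_j+(j-m)k$ for $i\le m\le j$. Then $\Phi_j=0$. For $m<j$, \eqref{eq:order} and \eqref{eq:payoff} show that $\Phi_m=0$ on $[b_m,\ux)$ and $\A\Phi_m=g_{mj}$ on $(a_m\vee a_j,b_m)$. The left boundary values are
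\[
\Phi_i(a_j)=(j-i)k(a_j),\qquad \Phi_m(a_m)=\Phi_i(a_m)-(m-i)k(a_m)\quad(i<m<j).
\]
By \eqref{eq:link1}, \eqref{eq:inner1} and uniqueness for the Dirichlet problem,
\begin{equation}\label{eq:Phi}
\Phi_m=T_{b_m}g_{mj}\quad\text{on }[a_m\vee a_j,b_m].
\end{equation}
So $\Phi_m$ is $C^1$ at $b_m$. Downward induction over the links shows that each $V_m$ is $C^1$ on $(a_m,\ux)$. If $x>b_m$ is not a threshold and the jump from $(x,m)$ ends in $l$, then
\begin{equation}\label{eq:super}
\A V_m(x)+\pi_m(x)=-g_{ml}(x)<0 .
\end{equation}

\emph{No gain from switching early.} We claim that $Z_m:=V_m-V_{m+1}+k$ is positive on $(\lx,b_m)$, for $i\le m<j$. On $(\lx,a_{m+1}]$ it equals $k$. On $[a_m\vee a_{m+1},b_m)$ it equals $\Phi_m-\Phi_{m+1}$. This is positive by \eqref{eq:Phi} and \eqref{eq:kernel}, since either $m+1=j$, or $b_{m+1}<b_m$ and $0<g_{m+1,j}<g_{mj}$.

There remains the interval $(a_{m+1},a_m)$ when $m>i$. On $(\lx,a_m]$ we have $V_m=V_i$, so $Z_m$ coincides there with $\Xi:=V_i-V_{m+1}+k$. On $(a_{m+1},b_i)$, \eqref{eq:payoff} and \eqref{eq:super} give
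\[
\A\Xi\ge\pi_{m+1}-\pi_i+\A k\ge g_{m,m+1}>0 .
\]
Also $\Xi(b_i)=-(m-i)k(b_i)<0$. If $\Xi(x)\le0$ for some $x\in(a_{m+1},a_m)$, then (M) gives $\Xi\le0$ on $[x,b_i]$. This contradicts $\Xi(a_m)=Z_m(a_m)>0$, and the claim follows.

\emph{Optimality.} Take any admissible reply of P1. Time is spent in regime $m$ only while $X>a_m$, where It\^o's formula applies to $V_m$ and $\A V_m\le-\pi_m$. A switch by P2 leaves $V_M(X)$ unchanged. A switch by P1 raises it by at most $k(X)$, because $Z_m\ge0$ on all of $\D$. Let $\zeta_\nu\uparrow\infty$ be bounded stopping times before which $X$ stays in a compact set and the number of switches is bounded. Then $V_m(x)$ is at least her expected payoff up to $\zeta_\nu$ plus $\E[e^{-r\zeta_\nu}V_{M_{\zeta_\nu}}(X_{\zeta_\nu})]$. The last term tends to zero, since $|V_l|\le C+\bar D$ and
\[
\E\big[e^{-r\zeta_\nu}\bar D(X_{\zeta_\nu})\big]=\E\int_{\zeta_\nu}^\infty e^{-rt}\max_{\iota,l}|\pi^\iota_l(X_t)|\,dt\longrightarrow0 .
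\]
Dominated convergence for profits and monotone convergence for costs show that the reply earns at most $V_m(x)$.

\emph{Uniqueness.} Any other threshold best response $(b'_m)$ has the same payoffs $V_m$. By \eqref{eq:payoff}, positivity of $Z_m$ forces $b'_m\ge b_m$, and \eqref{eq:super} forces $b_m'\le b_m$. \qed

\section{Proof of Theorem~\ref{thm:count}}\label{ap:count}

Put $\delta=\sqrt\eps$. By Assumption~\ref{asp:small}(ii), for small $\eps$ all $g^1_{ij}$ are positive on $[\min J,\ux)$ and all $g^2_{ij}$ are positive on $(\lx,\max J]$. Fix $i<j$ and let $N=j-i$.

\subsection{The link equations}\label{ap:link}

Taylor's formula gives $T_cg(x)=(x-c)^2R_g(x,c)$, where $R_g$ is smooth, is linear in $g$, and satisfies $R_g(c,c)=g(c)/\sigma^2(c)$. If $g>0$ on $J$, then $R_g>0$ on $J^2$ by \eqref{eq:kernel}. With $a_j=a$ and $b_i=a+\delta\ell$, system \eqref{eq:link} becomes
\begin{equation}\label{eq:scaled}
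\ell^2R_{g^1_{ij}}(a,a+\delta\ell)=NK^1(a),\qquad
\ell^2R_{g^2_{ij}}(a+\delta\ell,a)=NK^2(a+\delta\ell).
\end{equation}
This is smooth in $(a,\ell,\delta)$. At $\delta=0$ and for $\ell\ge0$ it reads $\ell=\ell_1(a)=\ell_2(a)$, where
\[
\ell_1=\sigma\sqrt{K^1/p_{ij}},\qquad \ell_2=\sigma\sqrt{K^2/q_{ij}},\qquad
\ell_1^{-2}-\ell_2^{-2}=\frac{\Theta_j-\Theta_i}{N\sigma^2}.
\]
The only solution has $a=x_{ij}$. It is nondegenerate, because $\ell_2'(x_{ij})>\ell_1'(x_{ij})$ by single crossing. The implicit function theorem gives a smooth branch of solutions, which satisfies \eqref{eq:asym}.

Any solution with $a_j<b_i$ in $J$ has $\ell$ bounded, since $R_{g^1_{ij}}$ is bounded away from zero on $J^2$ for small $\eps$. Its limit points as $\delta\to0$ solve the limit system. Hence for small $\eps$ the branch is the only such solution.

\subsection{The limit problem for skipped regimes}

Along this branch write $\xi(y)=a_j+(b_i-a_j)y$ for $y\in[0,1]$. For $i\le m\le j$ put
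\[
\lambda_m=\frac{m-i}{N},\qquad
\rho_m=\frac{\pi^1_j-\pi^1_m}{\pi^1_j-\pi^1_i}(x_{ij}),\qquad
\eta_m=\frac{\pi^2_i-\pi^2_m}{\pi^2_i-\pi^2_j}(x_{ij}).
\]
For $i\le h\le l\le j$, the following ratios extend smoothly in $(y,z,\delta)$ to $\delta=0$, with limits
\begin{equation}\label{eq:limit}
\frac{T_{\xi(z)}g^1_{hl}(\xi(y))}{Nk^1(\xi(y))}\to(\rho_h-\rho_l)(z-y)^2,\qquad
\frac{T_{\xi(y)}g^2_{hl}(\xi(z))}{Nk^2(\xi(z))}\to(\eta_l-\eta_h)(z-y)^2 .
\end{equation}
We write $w=z-y$ throughout. With $a_m=\xi(y)$ and $b_m=\xi(z)$, system \eqref{eq:inner} becomes at $\delta=0$
\begin{equation}\label{eq:L}
(1-y)^2-\rho w^2=\lambda,\qquad z^2-\eta w^2=1-\lambda,\qquad 0\le y\le z\le1,
\end{equation}
where $(\lambda,\rho,\eta)=(\lambda_m,\rho_m,\eta_m)$. Under diminishing returns, $\rho_m$ and $\eta_m$ are strictly convex in $m$, so $\rho_m<1-\lambda_m$ and $\eta_m<\lambda_m$ for $i<m<j$. Under increasing returns both inequalities are reversed.

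\begin{lem}\label{lem:L}
Let $i<m<j$. Under increasing returns \eqref{eq:L} has no solution. Under diminishing returns it has exactly one, $(y_m,z_m)$. This solution is nondegenerate and satisfies $0<y_m<z_m<1$ and
\begin{equation}\label{eq:det}
(1-y-\rho w)(z-\eta w)>\rho\eta w^2 .
\end{equation}
Both $y_m$ and $z_m$ are strictly decreasing in $m$.
\end{lem}

\begin{proof}
Adding the two equations gives $2y(1-z)=(1-\rho-\eta)w^2$. Under increasing returns $\rho+\eta>1$, which forces $y=z\in\{0,1\}$. This contradicts the second equation.

Let returns be diminishing. Solutions have $y=1-\sqrt{\lambda+\rho w^2}$ and $z=\sqrt{1-\lambda+\eta w^2}$, where $w\in[0,1]$ is a zero of
\[
\sqrt{\lambda+\rho w^2}+\sqrt{1-\lambda+\eta w^2}-1-w .
\]
This function is convex, positive at $0$ and negative at $1$. So it has exactly one zero there, and that zero gives $0<y<z<1$. By Cauchy--Schwarz, $(1-\lambda+\eta w)^2\le(1-\lambda+\eta)z^2\le z^2$. With the analogous bound for $1-y$, we get
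\[
z-\eta w\ge1-\lambda>\rho,\qquad 1-y-\rho w\ge\lambda>\eta .
\]
This proves \eqref{eq:det}, which says that the Jacobian of \eqref{eq:L} is nonsingular.

For monotonicity, interpolate $\rho$ and $\eta$ linearly between the points $\lambda_m$. The results above hold for all $\lambda\in(0,1)$, and $(y,z)$ is continuous and piecewise smooth in $\lambda$. Differentiation gives
\[
\begin{pmatrix}1-y-\rho w&\rho w\\ \eta w&z-\eta w\end{pmatrix}
\begin{pmatrix}-2y'\\-2z'\end{pmatrix}
=\begin{pmatrix}c_1\\c_2\end{pmatrix}:=\begin{pmatrix}1+\rho'w^2\\1-\eta'w^2\end{pmatrix}.
\]
Convexity gives $\lambda\rho'\ge\rho-1$ and $\lambda\eta'\ge\eta$. Hence
\[
\lambda c_1\ge(1-y)^2-w^2>2w(1-z),\qquad \lambda c_2\le1-z^2<2(1-z).
\]
By Cramer's rule, $-y'$ has the sign of
\[
\lambda c_1(z-\eta w)-\lambda c_2\rho w>2w(1-z)(1-\lambda-\rho)>0 .
\]
The symmetry $(\lambda,y,z,\rho,\eta)\mapsto(1-\lambda,1-z,1-y,\eta,\rho)$ gives $z'<0$ as well.
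\end{proof}

The next lemma excludes jumps from one skipped regime to another. Set $(y_i,z_i)=(y_j,z_j)=(0,1)$. For fixed $m$ and $i\le h<m<l\le j$, define $E^{hl}=(E^{hl}_1,E^{hl}_2)$ by
\begin{align*}
E_1^{hl}(y,z)&=\rho_h(z_h-y)^2-\rho_l(z_l-y)^2-(\rho_m-\rho_l)w^2-(\lambda_m-\lambda_h),\\
E_2^{hl}(y,z)&=\eta_l(z-y_l)^2-\eta_h(z-y_h)^2-(\eta_m-\eta_h)w^2-(\lambda_l-\lambda_m).
\end{align*}
Since $\rho_j=\eta_i=0$ and $\rho_i=\eta_j=1$, the equations $E^{ij}=0$ are those of \eqref{eq:L}.

\begin{lem}\label{lem:indirect}
Let returns be diminishing and $(h,l)\ne(i,j)$. Then $E^{hl}$ has no zero with $y_h\vee y_l\le y\le z\le z_h\wedge z_l$.
\end{lem}

\begin{proof}
On the triangle $\Delta=\{y_l\le y\le z\le z_h\}$ define $E=E^{h'l'}$, where
\[
h'=\begin{cases}h,&y\ge y_h,\\ i,&y<y_h,\end{cases}\qquad
l'=\begin{cases}l,&z\le z_l,\\ j,&z>z_l.\end{cases}
\]
Equations \eqref{eq:L} for $h$ and $l$ show that the formulas agree on the lines $y=y_h$ and $z=z_l$. So $E$ is continuous. By the monotonicity in Lemma~\ref{lem:L}, the point $(y_m,z_m)$ lies in $\Delta$ and has $(h',l')=(i,j)$. It is therefore a zero of $E$. A zero as in the statement would be a second one, so it suffices to show that $E$ is injective.

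On each piece we have $y_{l'}\le y\le z\le z_{h'}$. Monotonicity also gives $\rho_{l'}z_{l'}\le\rho_{l'}z_{h'}$ and $\eta_{h'}y_{h'}\ge\eta_{h'}y_{l'}$. Consequently
\begin{align*}
\partial_yE_1&\le-2(\rho_{h'}-\rho_m)w,&\partial_zE_1&=-2(\rho_m-\rho_{l'})w,\\
\partial_yE_2&=2(\eta_m-\eta_{h'})w,&\partial_zE_2&\ge2(\eta_{l'}-\eta_m)w .
\end{align*}
The ratio $(\rho_e-\rho_{e+1})/(\eta_{e+1}-\eta_e)$ is strictly decreasing in $e$. Choose $c$ strictly between its values at $e=m-1$ and $e=m$. Then on every piece
\[
\rho_{h'}-\rho_m>c(\eta_m-\eta_{h'}),\qquad \rho_m-\rho_{l'}<c(\eta_{l'}-\eta_m).
\]
Thus $E_1$ is strictly decreasing in both variables, while $E_1+cE_2$ is strictly decreasing in $y$ and strictly increasing in $z$.

Join distinct points $(y,z)$ and $(\tilde y,\tilde z)$ of $\Delta$, with $y\le\tilde y$, by two segments through $(y,\tilde z)\in\Delta$. If $z\le\tilde z$, then $E_1$ strictly decreases along this path. Otherwise $E_1+cE_2$ does. So $E$ is injective.
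\end{proof}

\subsection{Completion of the proof}

\emph{Existence in (i).} Fix $S$. For successive $i<j$ in $S$, solve \eqref{eq:link} as in Appendix~\ref{ap:link}. For $i<m<j$, solve \eqref{eq:inner} near $(\xi(y_m),\xi(z_m))$, using Lemma~\ref{lem:L} and the implicit function theorem.

If $h<i<j$, strict concavity of $\Theta_m$ in $m$ gives $\Theta_i>\Theta_h$ at $x_{ij}$. Hence $x_{hi}<x_{ij}$. For small $\eps$, the intervals $[a_j,b_i]$ of successive links are therefore disjoint and in increasing order. Together with Lemma~\ref{lem:L}, this gives \eqref{eq:adm} and \eqref{eq:order}. By Theorem~\ref{thm:verify} the profile is a threshold MNE.

\emph{Uniqueness in (i).} Take any sequence of threshold MNEs with $\eps\to0$, skeleton $S$ and thresholds in $J$. It suffices to show that a subsequence eventually coincides with the MNEs just constructed. We may assume that the maps $u,d$ are fixed. By Theorem~\ref{thm:skeleton}(ii) and Appendix~\ref{ap:link}, the link thresholds eventually coincide with the constructed ones.

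Fix a link $(i,j)$. By Theorem~\ref{thm:skeleton}(iii), the rescaled thresholds of its skipped regimes lie in $[0,1]$, so we may assume that they converge. Let $m$ be a skipped regime such that each of $h=d(m)$ and $l=u(m)$ is direct or belongs to $\{i,j\}$. Theorem~\ref{thm:skeleton}(iii) gives $I_m\subseteq I_h\cap I_l\cap(a_j,b_i)$. We may thus evaluate Lemma~\ref{lem:nec}(d) at $a_m$ for $h$, for $m$ and, if $l<j$, for $l$. Since $V_m(a_m)=V_h(a_m)$, this gives the first equation below. The second is its mirror.
\begin{equation}\label{eq:general}
\begin{aligned}
T_{b_h}g^1_{hj}(a_m)-T_{b_l}g^1_{lj}(a_m)-T_{b_m}g^1_{ml}(a_m)&=(m-h)k^1(a_m),\\
T_{a_l}g^2_{il}(b_m)-T_{a_h}g^2_{ih}(b_m)-T_{a_m}g^2_{hm}(b_m)&=(l-m)k^2(b_m).
\end{aligned}
\end{equation}

If $m$ is direct, \eqref{eq:general} is \eqref{eq:inner}. Its rescaled thresholds then converge to $(y_m,z_m)$. By nondegeneracy they eventually equal the constructed ones.

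Suppose some skipped regime of the link is not direct. By Theorem~\ref{thm:skeleton}(iii), jumps between skipped regimes strictly enlarge the waiting interval, so they form no cycle. Hence there is a non-direct $m$ for which each of $d(m)$ and $u(m)$ is direct or belongs to $\{i,j\}$. Pass to the limit in \eqref{eq:general}, using \eqref{eq:limit}. We obtain a zero of $E^{hl}$ that Lemma~\ref{lem:indirect} excludes. So all skipped regimes are direct, and uniqueness follows.

\emph{Proof of (ii).} Suppose that threshold MNEs with thresholds in $J$ exist along a sequence $\eps\to0$, again with $u,d$ fixed. Successive links $(h,i)$ and $(i,j)$ have $b_h<b_i$. By Theorem~\ref{thm:skeleton}(ii) and Appendix~\ref{ap:link}, this gives $x_{hi}\le x_{ij}$ in the limit. But strict convexity of $\Theta_m$ gives $x_{hi}>x_{ij}$. Hence $S=\{0,n\}$.

Since $n\ge2$, some regime is skipped. By Theorem~\ref{thm:skeleton}(iii), a skipped regime with a longest waiting interval is direct. It satisfies \eqref{eq:inner}, because the derivation of \eqref{eq:general} applies under increasing returns too. A limit point of its rescaled thresholds then solves \eqref{eq:L}, contradicting Lemma~\ref{lem:L}. \qed

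\section{Proof of Theorem~\ref{thm:stable}}\label{ap:stable}

For $x<c$ we have $\partial_cT_cg(x)=\Gamma(x,c)g(c)$, which is positive when $g(c)>0$. Near the equilibrium, \eqref{eq:link1} therefore determines $b_i$ as a smooth function of $a_j$. Then \eqref{eq:inner1} determines $b_m$ as a smooth function of $(a_j,a_m)$. The other hypotheses of Theorem~\ref{thm:verify} persist under small perturbations, so these functions give P1's unique threshold best response. The mirror statement holds for P2.

For a link $(i,j)$, the component $\Psi_j$ thus depends only on $a_j$. For $i<m<j$, the component $\Psi_m$ depends only on $(a_j,a_m)$. So the Jacobian is triangular, and its eigenvalues are its diagonal entries.

By \eqref{eq:scaled}, the responses on a link are $a\mapsto a+\delta\ell_1(a)+O(\delta^2)$ and $b\mapsto b-\delta\ell_2(b)+O(\delta^2)$, with errors measured in $C^1$. Hence
\[
\partial\Psi_j/\partial a_j=1-c_{ij}\delta+O(\delta^2),\qquad c_{ij}=(\ell_2'-\ell_1')(x_{ij})>0 .
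\]
For a skipped regime, hold the link thresholds fixed. The slopes of the two responses converge to those of the two curves in \eqref{eq:L}. By \eqref{eq:det},
\[
\frac{\partial\Psi_m}{\partial a_m}\longrightarrow\frac{1-y-\rho w}{\rho w}\cdot\frac{z-\eta w}{\eta w}>1 .
\]
The stability statements follow by linearization. \qed

\section{Proofs for the Case Study}\label{ap:OU}

\begin{proof}[Proof of Proposition~\ref{pro:global}]
We show that for small $\eps$ all thresholds of all threshold MNEs lie in one compact interval. By Theorem~\ref{thm:skeleton}(iii) and Remark~\ref{rem:mirror}, it suffices to bound $b=b_i$ from above on each link $(i,j)$. Write $a=a_j$ and $a^+=a\vee0$, and assume $b>0$. The constants $c,C>0$ do not depend on $\eps$ or on the equilibrium.

The mirror of Lemma~\ref{lem:nec}(c), applied just to the left of $a$, gives $q_{ij}+\eps\A K^2(a)\ge0$. Since
\[
\A K^2(x)=-r+\big(\tfrac12\sigma^2\gamma^2-r-\kappa\gamma x\big)e^{\gamma x},
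\]
this implies $a^+\le C\log(1/\eps)$. Put $v=1/(1+a^+)$. After rescaling $[a^+,a^++v]$ to unit length, the equation $\A\phi=0$ has uniformly bounded coefficients. Moreover, $\phi_z'(x)e^{-\kappa x^2/\sigma^2}$ is smallest at $x=z$. So $c|x-z|\le\Gamma(x,z)\le C|x-z|$ on that interval.

On $[0,\infty)$ we have $K^1\le2$ and, for small $\eps$, $g^1_{ij}\ge c$. Lemma~\ref{lem:nec}(b,d) now gives
\[
c\min(b-a^+,v)^2\le T_bg^1_{ij}(a^+)\le(j-i)k^1(a^+)\le C\eps .
\]
As $v^2/\eps\to\infty$, we get $b-a^+\le C\sqrt\eps$. This bounds $b$ if $a<0$. If $a\ge0$, note that $g^2_{ij}$ is bounded above on $[0,\infty)$. Then \eqref{eq:link2} gives $\eps K^2(b)\le C(b-a)^2\le C\eps$, which again bounds $b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:caseI}]
The game is its own mirror, with $p_{01}=q_{12}=1.2$ and $p_{12}=q_{01}=1.1$. We have
\[
\A k^1(x)=\A k^2(-x)=-0.05+(0.090625+0.0375x)e^{-x/2}.
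\]
This is at most $0.05$ everywhere, at least $-0.05$ on $[-1,\infty)$, and at least $-0.15$ on $[-3,\infty)$. The positivity hypotheses of Theorem~\ref{thm:verify} therefore hold for thresholds in $[-3,3]$.

Let $b\ge0$ and $g\ge g_0>0$ on $[b-v_0,b]$. On $[0,v_0]$, the function $f(v)=T_bg(b-v)$ satisfies
\begin{equation}\label{eq:ode}
1.125f''=g(b-v)+0.1f-0.15(b-v)f' .
\end{equation}
Here $f\ge0$ by \eqref{eq:kernel}, and then $f'\ge0$ by an integrating factor. So $1.125f''\ge g_0-0.15bf'$, and integrating twice gives
\begin{equation}\label{eq:lower}
f(v)\ge\frac{g_0v^2}{2.25}\Big(1-\frac{2bv}{45}\Big).
\end{equation}

\emph{Skeleton $\{0,2\}$.} The function $T_bg^1_{02}(-b)-2k^1(-b)$ is negative at $b=0$. At $b=0.9$, \eqref{eq:lower} with $g_0=2.2$ shows that it exceeds $2.9-(1+e^{0.45})>0$. Fix a zero $b\in(0,0.9)$.

For $g=g^1_{02}$ and $v\le b$, \eqref{eq:ode} gives $1.125f''\le2.5$ as long as $f\le1$. Hence $f(v)\le\frac{10}{9}v^2\le0.9$, and $T_bg^1_{02}(0)<1=k^1(0)$. So the function
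\[
\chi(\beta)=T_bg^1_{02}(-\beta)-T_\beta g^1_{12}(-\beta)-k^1(-\beta)
\]
has $\chi(0)<0$, while $\chi(b)=\frac12T_b(g^1_{01}-g^1_{12})(-b)>0$. Fix a zero $\beta\in(0,b)$. The profile $b_0=-a_2=b$, $b_1=-a_1=\beta$ is $\{0,2\}$-ordered. It solves \eqref{eq:link} and \eqref{eq:inner} by symmetry, so Theorem~\ref{thm:verify} applies.

\emph{Skeleton $\{0,1,2\}$.} For $(c,s)\in[0,2]\times[0,1]$ let
\[
F_1=\frac{T_{c+s}g^1_{12}(c-s)}{k^1(c-s)},\qquad F_2=\frac{T_{c-s}g^2_{12}(c+s)}{k^2(c+s)} .
\]
By \eqref{eq:lower} with $g_0=1.05$, the numerator of $F_1$ is at least $0.34(2s)^2$. Since $k^1\le1.33$ on $[-1,\infty)$, we have $F_1>1$ at $s=1$. At $s=0$ we have $F_1=0$. At $c=0$, symmetry and $q_{12}>p_{12}$ give $F_2\ge F_1$, strictly if $s>0$.

At $c=2$, the function $\psi(v)=T_{c-s}g^2_{12}(c-s+v)$ is nonnegative and nondecreasing on $[0,2s]$, and satisfies
\[
\psi''\le1.12+0.4\psi'+0.09\psi .
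\]
The polynomial $0.56v^2+0.18v^3$ satisfies the reverse inequality on $[0,2]$ and has the same initial data. So $\psi(2s)\le0.92(2s)^2$. Also $k^2(2+s)\ge e\,k^1(2-s)$ and $0.92<0.34e$. Thus $F_2\le F_1$ at $c=2$.

The Poincar\'e--Miranda theorem, applied to $F_1-1$ and $F_1-F_2$, gives a point where $F_1=F_2=1$. It has $s>0$ and hence $c>0$. The profile $b_1=-a_1=c+s$, $a_2=-b_0=c-s$ is $\{0,1,2\}$-ordered and solves \eqref{eq:link} on both links. Theorem~\ref{thm:verify} applies again.
\end{proof}

\end{document}
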